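# How Two-Layer Neural Networks Overfit After One (Giant) Step: The Price of Not Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

On high-dimensional Gaussian data, one large gradient step on the first layer of a two-layer network, followed by ridge regression on the second layer, can outperform random features. The sharp analyses of this procedure fit the second layer on a fresh batch. Dandi et al. (2024a) expected that reusing the first batch would cost only slightly more samples. We show that for ReLU networks the cost is polynomial in the dimension $d$. First, when the batch size $n$ and the width are proportional to $d$, the network trained without resampling fits its training set but predicts no better than the zero function. This holds for every ratio $n/d$, even for a noiseless linear target. Second, we locate the end of this collapse. For a ridge penalty $1/d\lesssim\lambda\ll1$ and a broad class of targets, nothing is learned when $n\ll d/\sqrt\lambda$, while reuse is harmless when $n\gg d/\sqrt\lambda$. Finally, stronger regularization does not close the gap. At width of order $d$, the target $z_1+z_1z_2$ is learned from $O(d)$ samples with resampling and needs $\Theta(d^{3/2})$ samples without it. Our analysis combines an explicit second layer that reads the labels off the trained features with an identity that determines test outputs from training outputs.

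## 1 Introduction

Neural networks differ from kernel methods in that their features are themselves fitted to the data. The simplest setting where the resulting gain can be proved has two stages: one large gradient step on the first layer, then ridge regression on the second. For Gaussian inputs, $n=O(d)$ samples then suffice to learn non-linear functions that random features cannot (Ba et al., 2022; Dandi et al., 2024a).

These results fit the second layer on a new batch. Ba et al. do so to avoid the dependence between weights and data. Dandi et al. (2024a, Assumption 2) regard the new batch as a convenience, and expect their picture to survive reuse at a slightly larger sample size. The question matters because in practice both layers see the same data.

Our goal is to determine how far resampling can be removed. We consider the network
$$f_a(z)=a\cdot\phi(z),\qquad \phi(z)=p^{-1/2}\sigma(W^1z),\qquad \sigma(u)=\max(u,0),$$
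where $W^1\in\mathbb R^{p\times d}$ results from one giant step on a batch $(z^\nu,y^\nu)_{\nu\le n}$. The second layer is fitted on that same batch:
$$\hat a=\arg\min_a\ \hat L(a)+\lambda\|a\|^2,\qquad \hat L(a)=\frac1n\sum_{\nu=1}^n\big(y^\nu-f_a(z^\nu)\big)^2.\tag{1}$$
In this normalization, the ridge problem in Theorem 12 of Dandi et al. (2024a) has $\lambda\asymp1/p\asymp1/d$.

## 2 Summary of main results

### 2.1 The proportional regime

Take $n,p\asymp d$ and $\lambda\asymp1/d$. Theorem 1 shows that the training error of (1) vanishes, while the test error is asymptotically **at least that of the zero predictor**. This holds for every target in our class, with or without label noise, and however large $n/d$ is.

For large $n/d$ and $p/d$, untrained features recover the linear part of the target (Mei and Montanari, 2022). The giant step therefore makes the network worse than random features.

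### 2.2 A sharp threshold for the batch size

A training input is correlated with its own term in the gradient. This shifts its preactivations by an amount proportional to $(d/n)\,y^\nu$, and a test input has no such shift. We construct a second layer of norm $O(n/d)$ that reads off the shift and cancels everything else. Its penalty is of order $\lambda(n/d)^2$, and this quantity decides the outcome.

- If $n\ll d/\sqrt\lambda$, a wide enough network learns nothing (Theorem 1). For $\lambda\gtrsim1/d$, this covers all targets with noisy labels, and all the noiseless targets in Table 2 of Dandi et al. (2024a).
- If $n\gg d/\sqrt\lambda$ and $\lambda\gtrsim1/d$, the predictors with and without resampling asymptotically coincide (Theorem 2).
- With noisy labels and the kernel scaling $\lambda\asymp1/n$, the collapse persists for all $n\ll d^2$.

### 2.3 From the threshold to sample complexity

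According to Dandi et al. (2024a), width $p\asymp d$ lets a single step fit terms such as $z_1z_2$, although only the direction $z_1$ is learned. Such a term needs a second layer of norm $\sqrt d$, which is larger than $n/d$ until $n\asymp d^{3/2}$. Theorems 3 and 4 show that $d^{3/2}$ is the exact order of the sample complexity without resampling.

| Batch size | Fresh batch, $\lambda=c/d$ | Same batch, $\lambda=c/d$ | Same batch, tuned $\lambda\gtrsim1/d$ |
|---|---|---|---|
| $Cd\le n\ll d^{3/2}$ | $\le\epsilon$ | $\ge2-o(1)$ | $\ge1-o(1)$ |
| $n\ge Cd^{3/2}$ | $\le\epsilon$ | $\le\epsilon$ | $\le\epsilon$ |

**Table 1.** Test error on $z_1+z_1z_2$ at width $p\ge Cd$, where $c,C$ depend on $\epsilon$. The zero predictor has error $2$.

**Other related works —** The precise descriptions of one-step feature learning evaluate the trained features on independent data (Ba et al., 2022; Moniri et al., 2024; Cui et al., 2024; Dandi et al., 2025; Young et al., 2026). The closest result without resampling is Theorem 1 of Damian et al. (2022), an upper bound based on uniform convergence over the first layer. In our notation, a bound of that type requires $n\gg d/\lambda$. We obtain $n\gg d/\sqrt\lambda$ and show that it is optimal. We know of no earlier lower bound separating the two protocols.

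The label-dependent shift of the preactivations is known. It is the reason why reusing a batch for a second *first-layer* step enlarges the class of learnable targets (Dandi et al., 2024b; Lee et al., 2024; Arnaboldi et al., 2024; Moniri and Hassani, 2026). We show that the same shift can defeat the second layer. The effect is analogous to target leakage in boosting (Prokhorenkova et al., 2018).

Our proofs use the spike and bulk decomposition of Ba et al. (2022) and Dandi et al. (2024a), Gaussian conditioning as in Bayati and Montanari (2011), and leave-one-out arguments as in Bousquet and Elisseeff (2002) and Mourtada and Rosasco (2022).

## 3 Statement of main theoretical results

### 3.1 Setting and assumptions

The parameters $n,p,\lambda$ are deterministic functions of $d\to\infty$, and we always assume $n\gtrsim d$. We write $A\ll B$ for $A/B\to0$.

**Assumption 1 (Data model).** The inputs are $z\sim\mathcal N(0,I_d)$. The labels are $y=f^\star(z)+\varsigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $z$ and $\varsigma\ge0$ is fixed. The target is a fixed function of the projection $Pz$ onto a subspace $V^\star$ of fixed dimension $r$. It is locally Lipschitz, has polynomial growth, and satisfies $\mathbb Ef^\star=0$ and $v^\star:=\mathbb E[f^\star(z)z]\ne0$.

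The last condition says that the leap index is one. By rotation invariance we take $V^\star=\mathrm{span}(e_1,\dots,e_r)$ and $v^\star=\kappa e_1$ with $\kappa>0$.

**Assumption 2 (Training procedure).** We use the symmetric initialization of Dandi et al. (2024a). The neurons form $p/2$ independent pairs $(w,a^0)$, $(w,-a^0)$, where $w$ is uniform on the unit sphere and, independently, $\sqrt p\,a^0$ is uniform on $[-1,1]$. The first layer takes one gradient step on half the empirical square loss, with learning rate $\eta=2\theta p$ for a fixed $\theta>0$.

The initial output is zero. With $t_i=\theta\sqrt p\,a_i^0\sim\mathrm{Unif}[-\theta,\theta]$, the step is therefore $w_i^1=w_i^0+t_i\,g(w_i^0)$, where
$$g(w)=v+\Delta(w),\qquad v=\frac1n\sum_\nu y^\nu z^\nu,\qquad \Delta(w)=\frac1n\sum_\nu y^\nu\,\mathrm{sgn}(w\cdot z^\nu)\,z^\nu.$$

We compare $\hat a$ from (1) with $\tilde a$, the solution of the same problem on an independent batch of size $n$. The test error is $\mathcal R(a)=\|f^\star-f_a\|_{L^2}^2$, with the norm taken under the Gaussian measure.

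### 3.2 Collapse without resampling

**Definition.** The labels are *spread* if, for almost every $s\in\mathbb R$, the law of $(z_1,y)$ dominates a positive multiple of Lebesgue measure on some neighbourhood of $(s,0)$.

For example, suppose $f^\star$ is a polynomial of degree exactly one in some coordinate other than $z_1$. Given the other coordinates, $y$ is then a Gaussian that is almost surely non-degenerate, and the labels are spread. This covers the five targets in Table 2 of Dandi et al. (2024a).

**Theorem 1.** *Suppose that $\lambda\gtrsim1/n$ and*
$$n/d\ \ll\ \min\big(\lambda^{-1/2},\,p^{1/2}\big).\tag{2}$$
*Then $\hat L(\hat a)\to0$ in probability. Suppose also that one of the following holds:*

*(a) $n=O(d)$;*

*(b) the labels are spread and $\lambda\gtrsim1/d$;*

*(c) $\varsigma>0$.*

*Then*
$$\mathcal R(\hat a)\ \ge\ \|f^\star\|_{L^2}^2-o_{\mathbb P}(1).$$

In case (a), condition (2) only asks that $\lambda\to0$ and $p\to\infty$. The width may diverge arbitrarily slowly, so the regression overfits completely even with far fewer parameters than samples.

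On the other side of the threshold, resampling makes no difference.

**Theorem 2.** *Suppose that $1/d\lesssim\lambda\le1$, and let $\beta=d/(n\sqrt\lambda)$. There is a constant $K$ such that, for every width,*
$$\mathbb E\|f_{\hat a}-f_{\tilde a}\|_{L^2}^2\le K(\beta+\beta^2).$$

### 3.3 Consequences for overparametrization

A larger penalty avoids the collapse. However, it also removes the benefit of a wide layer.

**Theorem 3.** *Suppose that $n\ll d^{3/2}$ and $\lambda\gtrsim1/\min(n,p)$. If $\varsigma=0$, suppose also that $\lambda\gtrsim1/d$, which is automatic when $p=O(d)$. Then*
$$\mathcal R(\hat a)\ \ge\ \mathbb E\,\mathrm{Var}\big(f^\star(z)\mid z_1\big)-o_{\mathbb P}(1).$$

The right-hand side is the lower bound that Dandi et al. (2024a, Proposition 8) prove for networks of *bounded* width. The next result shows that the exponent $3/2$ is optimal, and that the obstruction is due to reuse.

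**Theorem 4.** *Let $f^\star(z)=z_1+z_1z_2$ and $\epsilon>0$. There are constants $c,C>0$ such that, for $\lambda=c/d$, $p\ge Cd$ and $d$ large enough:*

*(i) if $n\ge Cd$, then $\mathbb E\,\mathcal R(\tilde a)\le\epsilon$;*

*(ii) if $n\ge Cd^{3/2}$, then $\mathbb E\,\mathcal R(\hat a)\le\epsilon$.*

Theorems 1 and 3 are proved in Appendices B and C, and Theorems 2 and 4 in Appendix D.

## Conclusion

Resampling is an essential hypothesis in the one-step theory of ReLU networks. Without it, the picture in the proportional regime fails for every target considered here, and the benefit of overparametrization appears only at $n\asymp d^{3/2}$. Giving half of the data to each layer can thus be polynomially better than giving all of it to both.

Our lower bounds have a definite scope. They concern ReLU and learning rates $\eta\asymp p$. They do not cover penalties below the stated ranges, in particular ridgeless regression, or noiseless labels with $\lambda\ll1/d$. Theorem 1 also comes without a rate, because it rests on a density argument. We leave these extensions open.

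## Appendix A. Estimates on the first layer

Set $\delta=d/n$ and $\gamma^2=\delta\,\mathbb Ey^2$, and write $\bar z=Pz$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function.

Constants $K$ may depend on $f^\star,\varsigma,\theta$, on the constants implicit in the hypotheses, and on auxiliary functions once these are fixed. We write $A=O_*(b)$ if $(\mathbb E\|A\|^q)^{1/q}\le K_qb$ for every $q\ge1$. By the Hölder and Minkowski inequalities, such bounds can be multiplied and averaged.

### A.1 One neuron

For a unit vector $w\notin V^\star$, let
$$\omega=\|Pw\|,\qquad \xi=w\cdot z,\qquad \xi^\circ=\frac{(w-Pw)\cdot z}{\sqrt{1-\omega^2}},\qquad \bar\Delta(w)=\mathbb E[y\,\mathrm{sgn}(\xi)\,z].$$
The variable $\xi^\circ$ is standard Gaussian and independent of $(\bar z,y)$. For uniform $w$ we have $\omega=O_*(d^{-1/2})$.

**Lemma 5.** *We have $\bar\Delta(w)\in V^\star+\mathbb Rw$, $\|\bar\Delta(w)\|\le K\omega$ and $|\mathbb E[y^2\mathrm{sgn}\,\xi]|\le K\omega$.*

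*Proof.* The component of $z$ orthogonal to $V^\star+\mathbb Rw$ is centred and independent of $(y,\xi)$. This gives the first claim. For the others we may assume $\omega\le1/2$. Both expectations vanish if $\xi$ is replaced by $\xi^\circ$, by independence and $\mathbb Ey=0$. The signs of $\xi$ and $\xi^\circ$ differ only if $|\xi^\circ|\le2\omega\|\bar z\|$. Given $(\bar z,y)$, this event has probability at most $2\omega\|\bar z\|$. ∎

**Lemma 6.** *Let $E\supseteq V^\star$ be a subspace of dimension at most $r+2$, and let $b=b(P_Ez,y)\in\mathbb R^2$ satisfy $\|b\|\le3|y|$. Put $U=\frac1n\sum_\nu z^\nu(b^\nu)^\top$ and $\Gamma=(I-P_E)U$. Then*
$$P_EU=\mathbb EU+O_*(n^{-1/2}),\qquad \Gamma^\top\Gamma=\delta\,\mathbb E[bb^\top]+O_*(\sqrt d/n),$$
*and $\mathbb E[\Gamma^\top\Gamma]=\delta\,\mathbb E[bb^\top]+O(1/n)$.*

*Proof.* Let $d'=\dim E^\perp$. Let $Z\in\mathbb R^{n\times d'}$ contain the components of the inputs in $E^\perp$, and let $\mathsf B\in\mathbb R^{n\times2}$ have rows $b^\nu$. These two matrices are independent, so $\mathbb E\Gamma=0$. The first claim is then the usual moment bound for an empirical mean in bounded dimension.

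Write $\mathsf B=QR$, where $Q$ has two orthonormal columns and $R=O_*(\sqrt n)$. The matrix $G=Q^\top Z$ is standard Gaussian and independent of $\mathsf B$, and $\Gamma=G^\top R/n$. The remaining claims follow from
$$\mathbb E[GG^\top]=d'I,\qquad GG^\top=dI+O_*(\sqrt d),\qquad R^\top R/n=\mathbb E[bb^\top]+O_*(n^{-1/2}).\qquad∎$$

The next lemma isolates the label in the training preactivations.

**Lemma 7.** *Let $w$ be uniform and independent of the batch. On an extended probability space there are i.i.d. standard Gaussians $\zeta^\nu,\zeta'^\nu$, independent of $\big(w,(\bar z^\nu,\xi^\nu,y^\nu)_\nu\big)$, such that*
$$\begin{aligned}v\cdot z^\nu&=\kappa z_1^\nu+\gamma\zeta^\nu+\delta y^\nu+e^\nu,\\ \Delta(w)\cdot z^\nu&=\bar\Delta(w)\cdot z^\nu+\gamma\zeta'^\nu+\delta y^\nu\mathrm{sgn}\,\xi^\nu+e'^\nu,\end{aligned}$$
*with $\sum_\nu\big[(e^\nu)^2+(e'^\nu)^2\big]=O_*(1)$.*

*For an independent test input $z$, the same formulas hold without the terms containing $y^\nu$, and with errors $O_*(n^{-1/2})$. In that case $(\zeta,\zeta')$ is independent of $w$, the batch and $(\bar z,\xi)$ jointly.*

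*Proof.* Condition on $w$, and apply Lemma 6 with $E=V^\star+\mathbb Rw$ and $b=(y,\,y\,\mathrm{sgn}\,\xi)$. The components in $E$ give the first term on each line, with total squared error $O_*(1)$. It remains to treat $Z\Gamma$.

Let $\tilde G$ be an independent copy of $G$, and set $Z'=Z+Q(\tilde G-G)$. This matrix is standard Gaussian, and it is independent of $\big(G,(P_Ez^\nu,y^\nu)_\nu\big)$. In Frobenius norm,
$$Z\Gamma=Z'\Gamma+Q\,(GG^\top-\tilde GG^\top)\,R/n=Z'\Gamma+\delta\mathsf B+O_*(\sqrt\delta).$$

Write $\Gamma=\Omega(\Gamma^\top\Gamma)^{1/2}$, where $\Omega$ has orthonormal columns. After averaging over $w$, Lemmas 5 and 6 give $\Gamma^\top\Gamma=\gamma^2I+O_*(\sqrt d/n)$. Hence
$$\|(\Gamma^\top\Gamma)^{1/2}-\gamma I\|\le\|\Gamma^\top\Gamma-\gamma^2I\|/\gamma=O_*(n^{-1/2}).$$
Take $(\zeta^\nu,\zeta'^\nu)$ to be the rows of $Z'\Omega$. For a test input, take $(\zeta,\zeta')=\Omega^\top(I-P_E)z$. ∎

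### A.2 Two neurons

Let $w,w'$ be independent and uniform. Set $\rho=w\cdot w'$ and $m=(Pw,Pw',\rho)\in\mathbb R^{2r+1}$. By sign symmetry,
$$\mathbb Em=0,\qquad \mathbb E[mm^\top]=I/d,\qquad \mathbb E[m^{\otimes3}]=O(d^{-2}),\qquad m=O_*(d^{-1/2}).\tag{3}$$
Indeed, the only non-zero third moments are $\mathbb E[\rho\,w_jw_j']=d^{-2}$. The probability that $m$ leaves a fixed ball around $0$ is exponentially small in $d$. By Cauchy–Schwarz, this event contributes negligibly to all expectations below.

Write $\bar g=v^\star+\bar\Delta(w)$ and $N=g(w)-\bar g$, and define $\bar g',N'$ likewise. Let $\mathsf G$ be the Gram matrix of $(w,w',\bar g,\bar g',N,N')$, and $\mathsf G_0$ that of the first four vectors. Let $\mathsf S=\mathbb E[bb^\top\mid w,w']$ for $b=y\,(1+\mathrm{sgn}\,\xi,\ 1+\mathrm{sgn}\,\xi')$.

**Lemma 8.** *On a fixed ball around $0$, the matrices $\mathsf G_0$ and $\mathsf S$ are smooth functions of $m$ that do not depend on $d$ or $n$. Conditionally on $w,w'$, and uniformly on this ball,*
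$$\mathsf G=\mathsf G_0(m)\oplus\delta\mathsf S(m)+O_*(n^{-1/2}).$$
*Let $\mathcal K$ have polynomial growth and be smooth near $\{\mathsf G_0(0)\oplus s\mathsf S(0):0\le s\le\sup\delta\}$. Then, on a possibly smaller ball,*
$$\mathbb E[\mathcal K(\mathsf G)\mid w,w']=\mathcal K\big(\mathsf G_0(m)\oplus\delta\mathsf S(m)\big)+O(1/n).\tag{4}$$

*Proof.* The covariance of $(\bar z,\xi,\xi')$ is affine in $m$ and equals the identity at $m=0$. Differentiating the Gaussian density shows that the expectation of any fixed, polynomially bounded function of $(\bar z,\xi,\xi',\varepsilon)$ is smooth near $m=0$. This covers $\mathsf S$. It also covers the inner products of $\bar g,\bar g'$ with $e_1,\dots,e_r,w,w'$. Since $\bar g,\bar g'$ lie in the span of these vectors, $\mathsf G_0$ is smooth too.

By Lemma 6, the difference $\mathsf G-\mathsf G_0\oplus\delta\mathsf S$ is $O_*(n^{-1/2})$ and has conditional mean $O(1/n)$. A Taylor expansion with quadratic remainder gives (4). ∎

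We apply (4) to averages over $t,t'\in[-\theta,\theta]$ of the kernels
$$\mathbb E_z[\sigma(u\cdot z)\sigma(u'\cdot z)]\qquad\text{and}\qquad\mathbb E_z|(u\cdot z)(u'\cdot z)|.$$
Here $u$ is $w+tg(w)$ or $w+t\bar g$, and similarly for $u'$. These kernels are smooth in the Gram matrix of $(u,u')$ wherever it is positive definite. At $\mathsf G_0(0)\oplus s\mathsf S(0)$ that matrix dominates the identity, so the hypothesis of Lemma 8 holds.

## Appendix B. The second layer memorizes the batch

In this appendix we assume $\lambda\gtrsim1/n$ and (2). Together they imply $n\ll d^2$. It suffices to prove our limits along a further subsequence of any subsequence, so we also assume $\delta\to\delta_\infty\in[0,\infty)$.

Let $t\sim\mathrm{Unif}[-\theta,\theta]$, and let $\mathcal C$ be the space of bounded odd functions $c$ with $\mathbb E[t\,c(t)]=0$. For $c\in\mathcal C$, define
$$H(\xi,h)=\mathbb E_t[c(t)\,\sigma(\xi+th)]=\tfrac12\mathbb E_t[c(t)\,|\xi+th|],\qquad M(z)=\mathbb E_wH\big(w\cdot z,\ g(w)\cdot z\big).$$
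The function $M$ is an infinitely wide network built on the trained neurons. We show that it is $o(\delta)$ on test inputs and, for a suitable $c$, close to $\delta y^\nu$ on training inputs.

### B.1 Test inputs

**Lemma 9.** *For $z$ independent of the batch, $\mathbb E\,M(z)^2=O(1/n+1/d^2)=o(\delta^2)$.*

*Proof.* Write $g=g(w)$ and $g'=g(w')$. Then $\mathbb EM(z)^2=\mathbb E\mathcal K$, where
$$\mathcal K=\tfrac14\,\mathbb E_{t,t'}\Big[c(t)c(t')\,\mathbb E_z\big|\big((w+tg)\cdot z\big)\big((w'+t'g')\cdot z\big)\big|\Big].$$
This is a function of $\rho$, of $\alpha=(w\cdot g,\,w\cdot g')$, of $\alpha'=(w'\cdot g,\,w'\cdot g')$, and of the Gram matrix $\mathsf Q$ of $(g,g')$. The substitutions $t\mapsto-t$ and $t'\mapsto-t'$ give
$$\mathcal K(-\rho,-\alpha,\alpha',\mathsf Q)=\mathcal K(-\rho,\alpha,-\alpha',\mathsf Q)=-\mathcal K(\rho,\alpha,\alpha',\mathsf Q).\tag{5}$$

Let $\mathcal F(m)$ be the main term in (4). Its derivatives are bounded uniformly in $d$. By (3) and a Taylor expansion with quartic remainder,
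$$\mathbb E\mathcal K=\mathcal F(0)+\frac1{2d}\sum_j\partial_j^2\mathcal F(0)+O(1/n+1/d^2).$$
So we only need $\mathcal F$ on the coordinate axes.

- If $Pw'=0$ and $\rho=0$, Lemma 5 shows that $w'$ is orthogonal to $\bar g$ and $\bar g'$. Then $\alpha'=0$, and $\mathcal F=0$ by (5).
- If $Pw=0$ and $\rho=0$, then $\mathcal F=0$ for the same reason.
- If $Pw=Pw'=0$, then $\bar g=\bar g'=v^\star$ and $\mathcal F=\mathcal K(\rho,0,0,\kappa^2\mathbf 1\mathbf 1^\top+\delta\mathsf S(m))$. By (5), this is within $O(\delta)$ in $C^2$ of an odd function of $\rho$.

Hence $\mathcal F(0)=0$ and $\sum_j\partial_j^2\mathcal F(0)=O(\delta)$. The claim follows because $\delta/d=1/n$ and $n\ll d^2$. ∎

### B.2 Training inputs

**Lemma 10.** *For every $\epsilon>0$ there is $c\in\mathcal C$ such that $\limsup\mathbb E\big(M(z^1)/\delta-y^1\big)^2\le\epsilon$.*

*Proof.* **Removing one sample.** Define $g^-$ and $M^-$ by deleting the term $\nu=1$ from $g$. We have $\sup_w\|g(w)-g^-(w)\|=O_*(\sqrt d/n)$, and $H$ is Lipschitz in $h$. So the bound of Lemma 9 also holds for $M^-$. Since $z^1$ is independent of $M^-$, we get $\mathbb EM^-(z^1)^2=o(\delta^2)$.

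Write $y=y^1$, $\xi=w\cdot z^1$, $h=g^-(w)\cdot z^1$ and $q=\|z^1\|^2/d=1+O_*(d^{-1/2})$. Then $g(w)\cdot z^1=h+2\delta qy\,\mathbf 1_{\xi>0}$. Integrating $\partial_hH$ gives
$$\frac{M(z^1)-M^-(z^1)}{\delta}=qy\,\mathbb E_w\Lambda(\xi,h,\delta qy),$$
where, with $s\sim\mathrm{Unif}[0,1]$,
$$\Lambda(\xi,h,u)=2\cdot\mathbf 1_{\xi>0}\,\mathbb E_{t,s}\big[t\,c(t)\,\mathbf 1\{\xi+t(h+2us)>0\}\big].$$
The function $\Lambda$ is bounded, and it is continuous away from $\xi=0$.

**Passing to the limit.** Let $(\xi',h')$ correspond to an independent copy $w'$. The mean squared error in the lemma equals
$$\mathbb E\big[y^2\,\big(q\Lambda(\xi,h,\delta qy)-1\big)\big(q\Lambda(\xi',h',\delta qy)-1\big)\big]+o(1).\tag{6}$$
Given $w,w'$ and the other samples, the vector $(\bar z^1,\xi,\xi',h,h')$ is Gaussian. Its covariance converges in probability by Lemmas 6 and 8. In the limit, $\xi$ and $\xi'$ are independent standard Gaussians, independent of everything else. Each of $h,h'$ takes the form $\kappa z_1+(2\delta_\infty\mathbb Ey^2)^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of $(\bar z,y)$.

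Since $t\,c(t)$ is even and has mean zero,
$$2\,\mathbb E_t\big[t\,c(t)\,\mathbb P_\xi(\xi>0,\ \xi+th>0)\big]=-\mathbb E_t\big[t\,c(t)\big(\Phi(|th|)-\tfrac12\big)\big]=:\ell_c(h).$$
Integrate out $\xi$ and $\xi'$, then apply the Cauchy–Schwarz and Jensen inequalities. This bounds the limit of (6) by
$$\mathbb E\big[y^2\big(\ell_c(h+2\delta_\infty ys)-1\big)^2\big]=\|\ell_c-1\|_{L^2(\pi)}^2.$$
Here $\pi$ is the law of $h+2\delta_\infty ys$ weighted by $y^2$. It is a finite measure without atoms, and it does not depend on $c$.

**Choosing $c$.** We show that $1$ lies in the closure of the subspace $\{\ell_c:c\in\mathcal C\}$ of $L^2(\pi)$. Let $f$ be orthogonal to this subspace, and set
$$\Psi(t)=\int f(h)\big(\Phi(t|h|)-\tfrac12\big)\,\pi(dh),\qquad t>0.$$
Orthogonality forces $\Psi$ to be constant on $(0,\theta)$. This constant is $\Psi(0^+)=0$.

The entire function $\Phi$ is bounded on the sector $|\arg t|<\pi/8$, so $\Psi$ is analytic there. Therefore $\Psi=0$ on $(0,\infty)$. Letting $t\to\infty$ gives $\int f\,d\pi=0$, as required. ∎

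### B.3 The value of the ridge objective

**Proposition 11.** *If $\lambda\gtrsim1/n$ and (2) holds, then $\mathbb E\big[\hat L(\hat a)+\lambda\|\hat a\|^2\big]\to0$.*

*Proof.* Take $c$ from Lemma 10 and set $a_i=c(t_i)/(\delta\sqrt p)$. Then $\lambda\|a\|^2\le K\lambda/\delta^2\to0$.

Given the batch, $f_a(z^1)$ is an average of $p/2$ i.i.d. terms with mean $M(z^1)/\delta$. Since $w_i^1\cdot z^1=O_*(1)$, its expected conditional variance is $O(1/(p\delta^2))\to0$. By exchangeability of the samples, $\limsup\mathbb E\hat L(a)\le\epsilon$. The objective at $\hat a$ is no larger than at $a$, and $\epsilon$ is arbitrary. ∎

## Appendix C. From memorization to test error

### C.1 The response of a neuron to the label

Fix a neuron $(w,t)$, and let $w^1=w+tg(w)$. For real parameters $x$ and $y$, define
$$T(\bar z,x,y)=\mathbb E_{z,\zeta'}\Big[\sigma\Big(\xi+t\big(x+\bar\Delta(w)\cdot z+\gamma\zeta'+2\delta y\,\mathbf 1_{\xi>0}\big)\Big)\ \Big|\ Pz=\bar z\Big].$$
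Put $X=\kappa z_1+\gamma\zeta$ and $x^\nu=v\cdot z^\nu-\delta y^\nu$. The numbers $x^\nu$ do not depend on the neuron.

Call a function of $(\bar z,x,y)$ *tame* if it is bounded and Lipschitz in $x$, uniformly in $d$. For tame $\psi(\bar z,x,y)$ and $\chi(\bar z,x)$, write $\psi^\nu=\psi(\bar z^\nu,x^\nu,y^\nu)$. Then
$$\begin{aligned}\frac1n\sum_\nu\sigma(w^1\cdot z^\nu)\,\psi^\nu&=\mathbb E\big[T(\bar z,X,y)\,\psi(\bar z,X,y)\big]+O_*(n^{-1/2}),\\ \mathbb E_z\big[\sigma(w^1\cdot z)\,\chi(\bar z,v\cdot z)\big]&=\mathbb E\big[T(\bar z,X,0)\,\chi(\bar z,X)\big]+O_*(n^{-1/2}),\end{aligned}\tag{7}$$
where the expectations on the right are taken at fixed $(w,t)$.

To see this, substitute the formulas of Lemma 7. By the Lipschitz bounds and Cauchy–Schwarz, deleting the error terms costs $O_*(n^{-1/2})$. What remains in the first line is an average of conditionally i.i.d. terms. In both lines, $(\xi,\bar\Delta(w)\cdot z,\zeta')$ is independent of $(X,y)$ given $\bar z$, which identifies the mean.

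Thus a test input behaves like a training input with label zero. The next lemma lets us extrapolate to that label.

**Lemma 12.** *There are functions $A,B,\tilde A$, depending on the neuron, such that*
$$\begin{aligned}T(\bar z,x,y)&=\tilde A(\bar z,x)+B(x+2\delta y)+O\big(\omega\delta|y|(1+\|\bar z\|)\big),\\ \tilde A(\bar z,x)&=A(x)+O\big(\omega(1+\|\bar z\|)\big).\end{aligned}$$

*Proof.* Set
$$A(x)=\mathbb E\big[\mathbf 1_{\xi^\circ<0}\,\sigma(\xi^\circ+t(x+\gamma\zeta'))\big],\qquad B(x)=\mathbb E\big[\mathbf 1_{\xi^\circ>0}\,\sigma(\xi^\circ+t(x+\gamma\zeta'))\big],$$
and $\tilde A(\bar z,x)=T(\bar z,x,0)-B(x)$.

Fix $\bar z$. By Lemma 5, both $\xi$ and $\xi+t\bar\Delta(w)\cdot z$ are affine in $\xi^\circ$, with slope $1+O(\omega)$ and intercept $O(\omega\|\bar z\|)$. The second estimate follows because $\sigma$ is Lipschitz.

The first estimate is exact at $y=0$, so we compare derivatives in $y$. With $u=t(x+\gamma\zeta'+2\delta y)$,
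$$\begin{aligned}\partial_yT&=2\delta t\;\mathbb P\big(\xi>0,\ \xi+t\bar\Delta(w)\cdot z>-u\mid\bar z\big),\\ \partial_y\big[B(x+2\delta y)\big]&=2\delta t\;\mathbb P\big(\xi^\circ>0,\ \xi^\circ>-u\big).\end{aligned}$$
Condition on $\zeta'$. For small $\omega$, each constraint is an upper half-line in $\xi^\circ$. The affine changes above alter the Gaussian measure of any half-line by $O(\omega(1+\|\bar z\|))$. So the two probabilities differ by at most this amount. If $\omega$ is bounded below, the same bound is trivial. ∎

### C.2 Extrapolating to label zero

Every function of the form $F(x,y)=A(x)+B(x+2\delta y)$ satisfies
$$F(x,0)=F(x,y)+F(x-2\delta s,\,s)-F(x-2\delta s,\,y+s).$$
Let $\varrho$ be bounded with compact support, and let $j$ be the uniform density on $[-\tau/2,\tau/2]$. Define
$$\mu_\varrho(x,y)=\big[\varrho(x)+\varrho(x+2\delta y)\big]j(y)-\int\varrho(x+2\delta s)\,j(s)\,j(y-s)\,ds.$$
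Integrating the identity against $\varrho(x)j(y)j(s)$ gives
$$\iint F\,\mu_\varrho\,dx\,dy=\int F(x,0)\,\varrho(x)\,dx,\qquad \iint y\,\mu_\varrho\,dx\,dy=0.\tag{8}$$
The second formula is the case $F(x,y)=y$.

The function $\mu_\varrho$ is bounded, and it is Lipschitz in $x$ if $\varrho$ is. It vanishes unless $|y|\le\tau$ and $x$ is within $\delta\tau$ of the support of $\varrho$.

**Lemma 13.** *In each case of Theorem 1, and for every $\epsilon>0$, there are tame $\chi,\psi$ that do not depend on the neuron and satisfy*
$$\mathbb E\big(\chi(\bar z,X)-f^\star\big)^2\le\epsilon,\qquad \mathbb E[y\,\psi(\bar z,X,y)]=0,$$
$$\mathbb E[T(\bar z,X,y)\,\psi]-\mathbb E[T(\bar z,X,0)\,\chi]=O_*(\sqrt\lambda).$$

*Proof.* We choose $\psi$ so that (8) cancels the main terms of Lemma 12 and gives $\mathbb E[y\psi]=0$.

**Case (b).** Let $I$ be a compact set of points $s$ at which the condition defining spread labels holds. Set $\chi=f^\star\mathbf 1_{\|\bar z\|\le R}\mathbf 1_{z_1\in I}$. The first requirement holds when $R$ is large and $I$ has Gaussian measure close to one.

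Define $\varrho$ by $\int F\varrho=\mathbb E[F(\kappa z_1)\chi]$ for all bounded $F$. Let $\psi$ be the density of $\mu_\varrho\,dx\,dy$ with respect to the law of $(\kappa z_1,y)$, evaluated at $(\kappa z_1,y)$. By compactness of $I$, it exists and is bounded for small fixed $\tau$. Neither $\chi$ nor $\psi$ depends on the argument $x$.

Averaging $A(X)+B(X+2\delta y)$ over $\zeta$ gives a function of $(\kappa z_1,y)$ of the same additive form, so (8) applies. The remaining error is $O(\omega)=O_*(d^{-1/2})=O_*(\sqrt\lambda)$.

**Case (c).** Take $\chi=f^\star\mathbf 1_{\|\bar z\|\le R}$, and repeat the previous construction for each fixed $(z_2,\dots,z_r)$. Because of the noise, the conditional density of $(\kappa z_1,y)$ is positive and jointly continuous in all variables. Hence $\psi$ is bounded.

Now (8) cancels the whole term $\tilde A+B$. The remaining error is only $O(\omega\delta)=O_*(\sqrt d/n)=O_*(\sqrt\lambda)$.

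**Case (a).** By case (c) we may assume $\varsigma=0$. Since $n=O(d)$, the number $\gamma$ is bounded below and $\lambda\gtrsim1/d$.

The target is continuous, centred and non-zero. So for some $\tau>0$ there is a bounded cylinder $D\subset\mathbb R^r$ with $f^\star<-\tau$ at one end and $f^\star>\tau$ at the other. On each segment parallel to the axis, $f^\star$ is $K$-Lipschitz and its range covers $[-\tau,\tau]$. The preimage of a Borel set $S\subseteq[-\tau,\tau]$ on that segment therefore has length at least $|S|/K$.

By Fubini's theorem, the law of $y$ on the event $\{\bar z\in D\}$ dominates a multiple of Lebesgue measure on $[-\tau,\tau]$. Hence there is a bounded function $q$, supported in $D$, with $\mathbb E[q(\bar z)F(y)]=\int_{-\tau}^\tau F$ for all bounded $F$.

Let $\varphi_\gamma$ be the density of $\mathcal N(0,\gamma^2)$. Let $\iota:\mathbb R\to[0,1]$ be Lipschitz, compactly supported and equal to one on $[-R,R]$. For large $R$, set
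$$\chi=f^\star\mathbf 1_{\|\bar z\|\le R}\,\iota(x),\qquad \varrho(x)=\mathbb E\big[\chi(\bar z,x)\,\varphi_\gamma(x-\kappa z_1)\big],\qquad \psi=\frac{\mu_\varrho(x,y)\,q(\bar z)}{\varphi_\gamma(x-\kappa z_1)}.$$
Both $\chi$ and $\psi$ are tame. By construction, $\mathbb E[F(X,y)\psi]=\iint F\mu_\varrho$ and $\mathbb E[F(X,0)\chi]=\int F(\cdot,0)\varrho$. So (8) applies, and the remaining error is $O(\omega)=O_*(\sqrt\lambda)$. ∎

### C.3 Proof of Theorem 1

Proposition 11 gives $\hat L(\hat a)\to0$ and $\sqrt\lambda\,\|\hat a\|\to0$ in probability.

Take $\chi,\psi$ from Lemma 13, and regard $\chi=\chi(\bar z,v\cdot z)$ as a function of the test input. Let $D_i$ be the difference of the two left-hand sides of (7) for neuron $i$. By Lemma 13 and $\lambda\gtrsim1/n$, we have $D_i=O_*(\sqrt\lambda)$. By Cauchy–Schwarz,
$$\Big|\langle f_{\hat a},\chi\rangle_{L^2}-\frac1n\sum_\nu f_{\hat a}(z^\nu)\psi^\nu\Big|\le\|\hat a\|\Big(\frac1p\sum_iD_i^2\Big)^{1/2}=o_{\mathbb P}(1).$$

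Since $\hat L(\hat a)\to0$ and $\psi$ is bounded, we may replace $f_{\hat a}(z^\nu)$ by $y^\nu$ in the sum. By Lemma 7, the resulting average is $\mathbb E[y\psi]+o_{\mathbb P}(1)=o_{\mathbb P}(1)$. Thus $\langle f_{\hat a},\chi\rangle_{L^2}=o_{\mathbb P}(1)$, and
$$\mathcal R(\hat a)\ge2\langle f^\star-f_{\hat a},\chi\rangle_{L^2}-\|\chi\|_{L^2}^2=\|f^\star\|_{L^2}^2-\|f^\star-\chi\|_{L^2}^2-o_{\mathbb P}(1).\tag{9}$$
Lemmas 7 and 13 give $\|f^\star-\chi\|_{L^2}^2\le\epsilon+o_{\mathbb P}(1)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C.4 Proof of Theorem 3

Let $\chi=f^\star-\mathbb E[f^\star\mid z_1]$, and let $P'$ be the projection onto $\mathrm{span}(e_2,\dots,e_r)$. The function $\sigma\big((I-P')w_i^1\cdot z\big)$ does not depend on $z_2,\dots,z_r$, so it is orthogonal to $\chi$. Lemmas 5 and 6 give $P'w_i^1=O_*(d^{-1/2})$. Since $\sigma$ is Lipschitz,
$$|\langle f_{\hat a},\chi\rangle_{L^2}|\le\|\hat a\|\cdot O_*(d^{-1/2}).$$
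If $\|\hat a\|^2=o_{\mathbb P}(d)$, the first inequality in (9) therefore gives $\mathcal R(\hat a)\ge\|\chi\|_{L^2}^2-o_{\mathbb P}(1)$, which is the claim.

Along a subsequence, one of two cases holds.

- If $\lambda d\to\infty$, then $\|\hat a\|^2\le\hat L(0)/\lambda=o_{\mathbb P}(d)$.
- If $\lambda=O(1/d)$, then $p\gtrsim1/\lambda\gtrsim d\gg(n/d)^2$, so (2) holds. When $\lambda\gtrsim1/d$, Proposition 11 gives $\|\hat a\|^2=o_{\mathbb P}(d)$. When $\varsigma>0$, Theorem 1(c) gives a stronger bound than the one claimed. ∎

## Appendix D. Upper bounds

Let $L(a)=\mathcal R(a)+\varsigma^2$, and let $a_\lambda$ minimize $J(a)=L(a)+\lambda\|a\|^2$. This vector depends on the first batch through $W^1$. Since $J$ is quadratic,
$$J(a)-J(a_\lambda)\ge\|f_a-f_{a_\lambda}\|_{L^2}^2.$$

### D.1 Proof of Theorem 2

We prove the stronger statement
$$\mathbb E\|f_{\hat a}-f_{a_\lambda}\|_{L^2}^2+\mathbb E\|f_{\tilde a}-f_{a_\lambda}\|_{L^2}^2\le K(\beta+\beta^2).\tag{10}$$

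**Stability of the features.** Let $\phi^-$ be the feature map built from $g^-$, which omits the first sample. Then
$$\|\phi(z)-\phi^-(z)\|\le2\theta\,|y^1|\,|z^1\cdot z|/n.$$
This is $O_*(\delta)$ at $z=z^1$. It is $O_*(\sqrt d/n)$ at any other training input and at a test input. At all these points both feature vectors are $O_*(1)$. Comparison with $a=0$ shows that all ridge solutions below are $O_*(\lambda^{-1/2})$.

**Stability of the weights.** Let $a,a'$ be the ridge solutions for two design operators $\mathsf A,\mathsf A'$ into a Hilbert space, with the same response $Y$. The normal equations give
$$(\mathsf A^*\mathsf A+\lambda)(a-a')=(\mathsf A-\mathsf A')^*(Y-\mathsf A'a')-\mathsf A^*(\mathsf A-\mathsf A')a'.$$
We have $\|(\mathsf A^*\mathsf A+\lambda)^{-1}\mathsf A^*\|\le\lambda^{-1/2}$, $\|Y-\mathsf A'a'\|\le\|Y\|$ and $\|a'\|\le\lambda^{-1/2}\|Y\|$. Therefore
$$\|a-a'\|\le2\,\|\mathsf A-\mathsf A'\|\,\|Y\|/\lambda.$$
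It follows that replacing $\phi$ by $\phi^-$ moves $a_\lambda$ by $O_*(\sqrt d/(n\lambda))$. The same holds for the ridge solution on samples $2,\dots,n$.

Again by the normal equations, deleting the first term of the loss in (1) moves $\hat a$ by at most
$$\|\phi(z^1)\|\,|y^1-f_{\hat a}(z^1)|/(n\lambda)=O_*\big(1/(n\lambda^{3/2})\big).$$
Both displacements are $O_*(\beta)$, because $\lambda\gtrsim1/d$. So for each $a\in\{\hat a,a_\lambda\}$ there is a vector $a^-$, computed without the first sample, with $a-a^-=O_*(\beta)$.

**Training error versus test error.** For such $a$,
$$y-a\cdot\phi(z)=y-a^-\cdot\phi^-(z)+O_*(\beta),$$
both at $(z^1,y^1)$ and at a test sample. Here we used $\delta\lambda^{-1/2}=\beta$. The main term has the same law in the two cases. By exchangeability,
$$\big|(\mathbb E\hat L(a))^{1/2}-(\mathbb EL(a))^{1/2}\big|\le K\beta.$$
Both $\mathbb E\hat L(\hat a)$ and $\mathbb EL(a_\lambda)$ are at most $\mathbb Ey^2$. Up to errors $K(\beta+\beta^2)$, we therefore have
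$$\mathbb EJ(\hat a)\le\mathbb E\big[\hat L(\hat a)+\lambda\|\hat a\|^2\big]\le\mathbb E\big[\hat L(a_\lambda)+\lambda\|a_\lambda\|^2\big]\le\mathbb EJ(a_\lambda).$$
This proves (10) for $\hat a$. For $\tilde a$ the same argument applies, except that deleting a sample of the second batch leaves the features unchanged. ∎

### D.2 Approximating $z_1+z_1z_2$

**Lemma 14.** *Let $f^\star=z_1+z_1z_2$ and $\epsilon'>0$. Then*
$$\mathbb E\big[\mathcal R(a_\lambda)+\lambda\|a_\lambda\|^2\big]\le\epsilon'+K_{\epsilon'}(\delta+d/p+\lambda d)+o(1).$$

*Proof.* It suffices to exhibit one second layer that satisfies the bound. Let $c$ be bounded and odd, and set $a_i=d\,w_{i,2}^0\,c(t_i)/\sqrt p$. Then $\mathbb E\|a\|^2\le Kd$. Given the batch, $f_a$ has mean
$$F(z)=d\,\mathbb E_{w,t}\big[w_2\,c(t)\,\sigma\big((w+tg(w))\cdot z\big)\big],$$
and independence of the pairs gives $\mathbb E\|f_a-F\|_{L^2}^2\le Kd/p$.

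**Removing the gradient noise.** Define $\bar F$ by replacing $g(w)$ with $\bar g$. Expanding the square gives
$$\mathbb E\|F-\bar F\|_{L^2}^2=d^2\,\mathbb E[w_2w_2'\,\mathcal K(\mathsf G)],$$
where $\mathcal K$ is a combination of four kernels covered by Lemma 8. It vanishes when $N=N'=0$. So the main term in (4) has $C^2$ norm $O(\delta)$ as a function of $m$.

By (3), both $\mathbb E[w_2w_2'm]$ and $\mathbb E[|w_2w_2'|\,\|m\|^2]$ are $O(d^{-2})$, and $\mathbb E[w_2w_2']=0$. The main term therefore contributes $O(\delta)$. The error in (4) contributes $O(d^2\,\mathbb E|w_2w_2'|/n)=O(\delta)$. Hence $\mathbb E\|F-\bar F\|_{L^2}^2\le K\delta+o(1)$.

**Computing $\bar F$.** Gaussian integration by parts gives
$$\bar\Delta(w)=2\varphi(0)\,(w_2e_1+w_1e_2-w_1w_2\,w).$$
Consequently,
$$(w+t\bar g)\cdot z=\xi^\circ+tz_1+w_1\big(z_1+2\varphi(0)tz_2\big)+w_2\big(z_2+2\varphi(0)tz_1\big)+O_*(1/d).$$
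Given $z$, the variable $\xi^\circ$ is independent of $(w_1,w_2)$. Its density is at most $K\sqrt d/\|z-Pz\|$, and its law converges in probability to the standard Gaussian. Averaging $\sigma$ over $\xi^\circ$ produces a function whose second derivative is this density. We may therefore expand to first order in $(w_1,w_2)$. In $L^2$, this gives
$$\bar F\ \to\ \mathbb E_t\big[c(t)\,\Phi(tz_1)\,\big(z_2+2\varphi(0)tz_1\big)\big]=z_2\,\mathbb E_t[c(t)\Phi(tz_1)]+z_1\,\varphi(0)\,\mathbb E[t\,c(t)].$$

Choose $c(t)$ proportional to $t\,\mathbf 1_{|t|\le t_0}$, normalized by $\varphi(0)\,\mathbb E[t\,c(t)]=1$. The limit then differs from $z_1+z_1z_2$ by at most $t_0^2|z_1^3z_2|/6$. Taking $t_0$ small completes the proof. ∎

### D.3 Proof of Theorem 4

Choose $\epsilon'$ and then $c$ small, and then $C$ large. Lemma 14 and (10) give part (ii). They also give part (i) when $n\ge d^2$. We now treat $Cd\le n\le d^2$.

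**Leaving one out.** In this subsection, $(z^\nu,y^\nu)_{1\le\nu\le n}$ is the fresh batch and $(z^0,y^0)$ is a test sample. Write $\phi^\nu=\phi(z^\nu)$. Let $a^+$ minimize $\sum_{\nu=0}^n(y^\nu-a\cdot\phi^\nu)^2+n\lambda\|a\|^2$. Exchangeability and comparison with $a_\lambda$ give
$$\mathbb E(y^0-a^+\cdot\phi^0)^2\le\mathbb EJ(a_\lambda).$$
By the Sherman–Morrison formula, $y^0-\tilde a\cdot\phi^0=(1+\ell)(y^0-a^+\cdot\phi^0)$, where
$$\ell=\phi^0\cdot\Big(\sum_{\nu\ge1}\phi^\nu(\phi^\nu)^\top+n\lambda\Big)^{-1}\phi^0=\min_{\alpha\in\mathbb R^n}\Big\{\|\alpha\|^2+\frac{\|\phi^0-\sum_{\nu\ge1}\alpha_\nu\phi^\nu\|^2}{n\lambda}\Big\}.$$

**Bounding $\ell$.** Write $w_i^1=u_i+t_iv$, with $u_i=w_i^0+t_i\Delta(w_i^0)$. Apply Lemmas 5 and 6 with $b=y(\mathrm{sgn}\,\xi,\mathrm{sgn}\,\xi')$. As in Lemma 8, the off-diagonal entry of $\mathbb E[bb^\top]$ is smooth in $m$, and it vanishes at $m=0$. We obtain
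$$\|u_i\|^2=1+t_i^2\gamma^2+O_*(d^{-1/2}),\qquad u_i\cdot u_j=O_*(d^{-1/2})\ \text{ for $i,j$ in different pairs}.$$
Since $n,p\ge d$, the matrix $S=\frac1p\sum_iu_iu_i^\top$ satisfies $\mathrm{tr}\,S\le K+O_*(d^{-1/2})$ and $\|S\|_F=O_*(d^{-1/2})$. With $\bar\phi(x)=p^{-1/2}(\sigma(t_ix))_{i\le p}$, it follows that
$$\|\phi^\nu-\bar\phi(v\cdot z^\nu)\|^2\le z^\nu\cdot Sz^\nu\le K+O_*(d^{-1/2}).$$

By Markov's inequality with high moments, Gaussian tail bounds and a Chernoff bound, the following hold with probability $1-O(n^{-8})$:

- $\|\phi^\nu-\bar\phi(v\cdot z^\nu)\|\le K$ for all $0\le\nu\le n$, where $K$ does not depend on $c$ or $C$;
- $|v\cdot z^0|\le4\|v\|\sqrt{\log n}$;
- there is a set $I$ of at least $n^{1/3}$ indices $\nu\ge1$ for which $v\cdot z^\nu$ has the sign of $v\cdot z^0$ and $|v\cdot z^\nu|\ge\|v\|\sqrt{\log n}$.

On this event, take $\alpha_\nu=(v\cdot z^0)/(|I|\,v\cdot z^\nu)\in[0,4/|I|]$ for $\nu\in I$, and $\alpha_\nu=0$ otherwise. Since $\bar\phi$ is positively homogeneous, $\sum_\nu\alpha_\nu\bar\phi(v\cdot z^\nu)=\bar\phi(v\cdot z^0)$. Hence
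$$\ell\le16\,n^{-1/3}+25K^2/(n\lambda).$$

The test residual is $O_*(\lambda^{-1/2})$, so the complementary event contributes $o(1)$ to its mean square. Since $n\lambda\ge cC$, we conclude that
$$\mathbb EL(\tilde a)\le\Big(1+\frac{25K^2}{cC}\Big)^2\,\mathbb EJ(a_\lambda)+o(1).$$
Part (i) now follows from Lemma 14 for $C$ large enough. ∎
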